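\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pu}{p_{\rm upper}}
\newcommand{\smin}{\sigma_{0,\min}}
\newcommand{\dw}{\,p(w)\,\mathrm{d}w}

\title{A First-Moment Proof of the Regret Bounds for the\\ Probability Threshold Robustness Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability threshold robustness (PTR) measure of a design is the probability, over a random environment, that its performance exceeds a required level.
Iwazaki, Inatsu and Takeuchi gave three Gaussian process algorithms for this measure and analyzed them through a variance bound and simultaneous credible intervals.
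We give a simpler proof of all three guarantees, with the same algorithms, assumptions, parameters and constants.
The quantity that they use to bound the variance is exactly half of a mean absolute error.
Hence the errors of all designs whose exploration bonus is below one have a finite expected sum over all rounds, while a bonus of at least one is optimistic automatically.
The regret bounds follow without credible intervals.
The same argument reduces their factor $T^{2/m}$ to $\log T$ for the UCB algorithm and removes it for Thompson sampling.
\end{abstract}

\section{Introduction}
A manufacturer chooses the \emph{design parameter} $x$ of a product, but not the \emph{environmental parameter} $w$ under which it will be used.
If $f(x,w)$ is the performance, $h$ the required level and $p(w)$ the density of the environment, then the reliability of a design is its PTR measure\footnote{For discrete $w$, read every integral as a sum.}
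\begin{equation*}
 \pu(x)=\int_\Omega \one[f(x,w)>h]\dw .
\end{equation*}
Iwazaki, Inatsu and Takeuchi~\cite{IIT} modeled $f$ by a Gaussian process (GP).
They introduced BPT-UCB and BPT-TS for maximizing $\pu$, and BPT-LSE for its level set estimation (LSE).
Their proofs bound two variances by integrating covariances, convert both into tail bounds, and make the resulting credible intervals hold for all designs and rounds at once.
Thompson sampling is then treated through a separate regret decomposition.
In all, the analysis takes a proposition and eleven lemmas.

Our basic idea is that the regret analysis does not need to know whether these intervals contain $\pu$.
Call a design \emph{known} if its exploration bonus is below one.
An unknown design needs no error estimate, since $\pu\le1$.
For known designs we use the identity
\begin{equation}\label{eq:bern}
 \E|Y-q|=2q(1-q),\qquad Y\sim\mathrm{Bernoulli}(q).
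\end{equation}
It shows that their errors, added over all designs and \emph{all rounds}, have expectation at most the confidence parameter $\delta$.
We simply add this total to the regret.

\paragraph{Contributions}
First, we prove the main regret bound of~\cite{IIT} (Theorem~4.1 there) from two short lemmas and one application of Markov's inequality.
No variance of an integral is estimated and no credible interval is constructed.
Second, we deduce the other two guarantees (Theorems~4.2 and~4.3 there) from the same two lemmas.
Third, we record the sharper regret bounds that appear as intermediate steps.

\paragraph{Related works}
The closest work is~\cite{IIT}.
Besides its algorithms and statements, we keep its comparison of the shifted and unshifted thresholds, its bound on the mean mass between them, and its Gaussian tail estimate at the queried point.
Our termination argument for BPT-LSE is also a shortened form of the one given there.
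As in~\cite{IIT}, we use the optimism step and information gain inequality of Srinivas et al.~\cite{SKKS}, and the probability matching argument of Russo and Van Roy~\cite{RVR}.

The integral of $q(1-q)$ was used as an uncertainty measure by Bect et al.~\cite{Bect}.
Sorokin and Rao~\cite{SR} used it to bound a mean absolute error, obtaining credible intervals for a single failure probability.
The division into known and unknown objects, with maximal optimism on the latter, comes from reinforcement learning~\cite{KS,BT}.
What we add is the combination of these two ideas in the analysis of the PTR algorithms.
In other GP bandit problems, Cai et al.~\cite{CGS} bound the number of bad rounds by the information gain, and Mandl and Kekkonen~\cite{MK} apply Markov's inequality to the accumulated cost of confidence failures.
Later work on the PTR measure and its variants studies different algorithms, either through pointwise credible intervals for $f$~\cite{DRLSE,Inatsu} or empirically~\cite{BCB}.

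\section{Preliminaries}
Let $\X\subset\mathbb{R}^d$ be finite with $n=|\X|$, and let $\Omega$ be a compact subset of a Euclidean space.
In round $t$ the learner picks $(x_t,w_t)\in\X\times\Omega$ and sees $y_t=f(x_t,w_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.
We write $\E_t$ and $\PP_t$ for conditioning on the history $\mathcal F_t$ generated by $(x_i,w_i,y_i)_{i<t}$.
As is implicit in~\cite{IIT}, $f$ is jointly measurable, the maximizers below exist, and ties are broken by a fixed measurable rule.

\paragraph{Optimization Setting}
Let $x^*=\argmax_{x\in\X}\pu(x)$.
The instantaneous, cumulative and Bayes $\epsilon$-regrets are
\[
 r_t(\epsilon)=\pu(x^*)-\epsilon-\pu(x_t),\qquad
 R_T(\epsilon)=\sum_{t=1}^T r_t(\epsilon),\qquad
 BR_T(\epsilon)=\E[R_T(\epsilon)].
\]

\paragraph{Level Set Estimation Setting}
For a level $\alpha\in(0,1)$, the learner outputs sets $\hat{\mathcal H}$ and $\hat{\mathcal L}$ that cover $\X$.
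The output is \emph{$\epsilon$-accurate} if $\pu\ge\alpha-\epsilon$ on $\hat{\mathcal H}$ and $\pu\le\alpha+\epsilon$ on $\hat{\mathcal L}$.

\subsection{Gaussian Process}
We assume $f\sim\mathcal{GP}(0,k)$ with $0<\smin^2\le k((x,w),(x,w))\le1$.
Given $\mathcal F_t$, the value $f(x,w)$ is Gaussian with mean $\mu_{t-1}(x,w)$ and variance $\sigma_{t-1}^2(x,w)\in(0,1]$.
The maximum information gain is $\kappa_T=\sup\frac12\log\det(I+\sigma^{-2}K)$, where $K$ ranges over the kernel matrices of $T$ queries, repetitions allowed.
Every query sequence satisfies \cite[Lemmas~5.3 and~5.4]{SKKS}
\begin{equation}\label{eq:info}
 \sum_{t=1}^T\sigma_{t-1}^2(x_t,w_t)\le\frac{2\kappa_T}{\log(1+\sigma^{-2})}.
\end{equation}
Indeed, taking successive Schur complements factors the determinant as $\prod_t(1+\sigma^{-2}\sigma^2_{t-1}(x_t,w_t))$, and $s\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}s)$ on $[0,1]$ by concavity.

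\section{Algorithms}
This section recalls the algorithms of~\cite{IIT}.
Their parameters are positive numbers $\eta$, $m$ and $\beta_1,\beta_2,\dots$.

\subsection{Estimate of PTR Measure}
The threshold is first moved away from the posterior mean:
\[
 h_t(x,w)=h+2\eta\,\one\big[\,|\mu_{t-1}(x,w)-h|<\eta\,\big].
\]
Thus $h\le h_t\le h+2\eta$ and $|\mu_{t-1}-h_t|\ge\eta$ everywhere.
With $\Phi$ the standard normal distribution function, put
\[
 q_t(x,w)=\PP_t\{f(x,w)>h_t(x,w)\}
 =\Phi\!\left(\frac{\mu_{t-1}(x,w)-h_t(x,w)}{\sigma_{t-1}(x,w)}\right)\in(0,1).
\]
The estimate, uncertainty and bonus of a design are\footnote{In~\cite{IIT}, $M_t$ and $\gamma_t^2$ are written $\mu^{(p)}_{t-1;\eta}$ and $\gamma^2_{t-1;\eta}$. We omit the argument $(x,w)$ inside integrals.}
\[
 M_t(x)=\int_\Omega q_t\dw,\qquad
 \gamma_t^2(x)=\int_\Omega q_t(1-q_t)\dw,\qquad
 b_t(x)=\big(\beta_t\gamma_t^2(x)\big)^{1/m}.
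\]
After choosing $x_t$, all three algorithms take
\begin{equation}\label{eq:w}
 w_t=\argmax_{w\in\Omega}\ q_t(x_t,w)\big(1-q_t(x_t,w)\big).
\end{equation}

\subsection{Optimization}
BPT-UCB chooses $x_t$ to maximize $M_t(x)+b_t(x)$.
BPT-TS draws a fresh sample $\hat f$ from the posterior and chooses $x_t$ to maximize $\int_\Omega\one[\hat f(x,w)>h]\dw$.

\subsection{Level Set Estimation}
BPT-LSE chooses $x_t$ to maximize the straddle $\mathrm{STR}_t(x)=b_t(x)-|M_t(x)-\alpha|$.
It forms
\[
 \mathcal H_t=\{x: M_t(x)-b_t(x)>\alpha-\epsilon/2\},\qquad
 \mathcal L_t=\{x: M_t(x)+b_t(x)<\alpha+\epsilon/2\},
\]
and returns this pair in the first round in which $\mathcal H_t\cup\mathcal L_t=\X$.

\section{Theoretical Results}
The following theorems contain Theorems~4.1--4.3 of~\cite{IIT}, which are stated there for $m\ge2$.
The bounds \eqref{eq:ucb}, \eqref{eq:ts} and \eqref{eq:lse} are the original ones.
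Complete proofs are in Appendix~\ref{app}.
Put
\[
 C_3=\frac{4m}{(2\pi)^{1/(2m)}\log(1+\sigma^{-2})},\qquad
 C_1=2C_3,\qquad C_2=n^{1/m}C_3,\qquad
 \Gamma_T=\frac{4\kappa_T}{\eta^2\log(1+\sigma^{-2})}.
\]
We begin with the main theorem, on BPT-UCB.

\begin{theorem}\label{thm:ucb}
Fix $\delta\in(0,1)$ and $m,\epsilon>0$.
Run BPT-UCB with $\beta_t=n\pi^2t^2/(3\delta)$ and $2\eta=\min\{\epsilon\smin/2,\ \epsilon^2\delta\smin/(8n)\}$.
With probability at least $1-\delta$, for all $T\ge1$ we have both $R_T(\epsilon)\le4+(m+\log\beta_T)\Gamma_T$ and
\begin{equation}\label{eq:ucb}
 R_T(\epsilon)\le C_1\beta_T^{1/m}\kappa_T\,\eta^{-(2+1/m)}.
\end{equation}
\end{theorem}

The second theorem bounds the Bayes regret of BPT-TS.

\begin{theorem}\label{thm:ts}
Fix $\epsilon>0$ and run BPT-TS with $2\eta=\min\{\epsilon\smin/4,\ \epsilon^3\smin/(32n)\}$.
For all $T\ge1$ and $m>0$,
\begin{equation}\label{eq:ts}
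 BR_T(\epsilon)\le\pi^2/6+C_2T^{2/m}\kappa_T\,\eta^{-(2+1/m)}.
\end{equation}
If $\epsilon<1$, then also $BR_T(\epsilon)\le\Gamma_T\log(4n/\epsilon)$.
\end{theorem}

The third gives the termination and accuracy of BPT-LSE.

\begin{theorem}\label{thm:lse}
Fix $\alpha,\delta\in(0,1)$, $\epsilon>0$ and $m\ge1$.
Run BPT-LSE with $\beta_t=n\pi^2t^2/(3\delta)$ and $2\eta=\min\{\epsilon\smin/4,\ \epsilon^2\delta\smin/(32n)\}$.
It stops within $T$ rounds whenever
\begin{equation}\label{eq:lse}
 C_3\,\eta^{-(2+1/m)}\beta_T^{1/m}\kappa_T/T<\epsilon/2.
\end{equation}
The probability that it returns an output that is not $\epsilon$-accurate is at most $\delta$.
\end{theorem}

For $m=2$, the right sides of \eqref{eq:ucb} and \eqref{eq:ts} grow at least linearly in $T$.
The additional bounds are $O(\kappa_T\log T)$ and $O(\kappa_T)$ when the other parameters are fixed.

Note also that Theorem~\ref{thm:ucb} allows $m<1$, where $M_t\pm b_t$ need not be a credible interval at all.
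For example, if $\Omega$ is a single point and $\gamma_t^{2(1-m)}(x)<1/\beta_t$, then $b_t(x)<q_t(1-q_t)$.
The interval then excludes both $0$ and $1$, the only possible values of $\pu(x)$.

\section{Conclusion}
Reading $2\gamma_t^2$ as a mean absolute error, and separating the designs whose bonus is at least one, proves the three guarantees of~\cite{IIT} with two short lemmas.
We have not revisited the extension to infinite $\X$ that the appendix of~\cite{IIT} obtains under an additional smoothness assumption.

\begin{thebibliography}{99}
\bibitem{IIT} S.~Iwazaki, Y.~Inatsu and I.~Takeuchi. Bayesian quadrature optimization for probability threshold robustness measure. arXiv:2006.11986, 2020.
\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010. arXiv:0912.3995.
\bibitem{RVR} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.
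\bibitem{Bect} J.~Bect, D.~Ginsbourger, L.~Li, V.~Picheny and E.~Vazquez. Sequential design of computer experiments for the estimation of a probability of failure. \emph{Statistics and Computing}, 22, 2012.
\bibitem{SR} A.~G.~Sorokin and V.~Rao. Credible intervals for probability of failure with Gaussian processes. arXiv:2311.07733, 2023.
\bibitem{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.
\bibitem{BT} R.~I.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{Journal of Machine Learning Research}, 3:213--231, 2002.
\bibitem{CGS} X.~Cai, S.~Gomes and J.~Scarlett. Lenient regret and good-action identification in Gaussian process bandits. arXiv:2102.05793, 2021.
\bibitem{MK} M.~Mandl and H.~Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
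\bibitem{DRLSE} Y.~Inatsu, S.~Iwazaki and I.~Takeuchi. Active learning for distributionally robust level-set estimation. arXiv:2102.04000, 2021.
\bibitem{Inatsu} Y.~Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. \emph{Transactions on Machine Learning Research}, 2025.
\bibitem{BCB} J.~M.~Buckingham, I.~Couckuyt and J.~Branke. Maximizing reliability with Bayesian optimization. arXiv:2602.02432, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
Define the absolute error of a design and the total mass just above the threshold by
\[
 D_t(x)=\int_\Omega\big|\one[f>h_t]-q_t\big|\dw\in[0,1],\qquad
 B=\sum_{x\in\X}\int_\Omega\one[h<f\le h+2\eta]\dw .
\]
Call $x$ \emph{known} in round $t$ if $b_t(x)<1$, that is, if $\gamma_t^2(x)<1/\beta_t$.
The clipped bonus and the total error of the known designs are
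\[
 c_t(x)=\min\{1,b_t(x)\},\qquad Z_t=\sum_{x\text{ known in round }t}D_t(x).
\]
To compare constants, put $\rho=1/(\sqrt{2\pi}\,\eta)$, so that
\begin{equation}\label{eq:const}
 C_3\kappa_T\,\eta^{-(2+1/m)}=m\rho^{1/m}\Gamma_T .
\end{equation}

\subsection{Regret Bound of BPT-UCB}
The two lemmas of this subsection apply to all three algorithms.

\begin{lemma}\label{lem:err}
For every $t$ and $x$,
\begin{gather}
 -D_t(x)\le\pu(x)-M_t(x)\le D_t(x)+B\le c_t(x)+Z_t+B,\label{eq:sand}\\
 \E_t[D_t(x)]=2\gamma_t^2(x),\qquad \E[Z_t]\le2n/\beta_t,\qquad \E[B]\le n\eta/\smin.\label{eq:means}
\end{gather}
\end{lemma}
\begin{proof}
Integrating $0\le\one[f>h]-\one[f>h_t]\le\one[h<f\le h+2\eta]$ gives the first two inequalities in \eqref{eq:sand}.
For the third, $D_t(x)\le Z_t$ if $x$ is known, and $D_t(x)\le1=c_t(x)$ otherwise.

Integrating \eqref{eq:bern} gives $\E_t[D_t(x)]=2\gamma_t^2(x)$.
The set of known designs is determined by $\mathcal F_t$, so each of them contributes less than $2/\beta_t$ to $\E_t[Z_t]$.
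Finally, the prior density of $f(x,w)$ is at most $1/(2\smin)$, so an interval of length $2\eta$ has probability at most $\eta/\smin$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $m>0$ and $1\le\beta_1\le\beta_2\le\cdots$.
If the $w_t$ follow \eqref{eq:w}, then however the $x_t$ are chosen,
\[
 \sum_{t=1}^Tc_t(x_t)\le(m+\log\beta_T)\Gamma_T\le m\beta_T^{1/m}\Gamma_T .
\]
\end{lemma}
\begin{proof}
Put $z_t=\eta/\sigma_{t-1}(x_t,w_t)$.
The integrand of $\gamma_t^2(x_t)$ is largest at $w_t$, and $|\mu_{t-1}-h_t|\ge\eta$.
This and \eqref{eq:info} give, respectively,
\begin{equation}\label{eq:tail}
 \gamma_t^2(x_t)\le\Phi(-z_t),\qquad\sum_{t=1}^T\frac2{z_t^2}\le\Gamma_T .
\end{equation}
For $t\le T$ and $c=c_t(x_t)\in(0,1]$, the bound $\Phi(-z)\le e^{-z^2/2}$ yields $c^m\le\beta_Te^{-z_t^2/2}$.
Take logarithms and multiply by $c$:
\[
 c\,z_t^2/2\le c\log\beta_T+m\,c\log(1/c)\le\log\beta_T+m .
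\]
Dividing by $z_t^2/2$ and summing proves the first inequality.
The second is $1+s\le e^s$ with $s=(\log\beta_T)/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
We may assume $\epsilon<1$, since otherwise $R_T(\epsilon)\le0$.
We claim that in every round
\begin{equation}\label{eq:round}
 r_t(0)\le c_t(x_t)+2Z_t+B .
\end{equation}
If $x_t$ is unknown, this holds because $c_t(x_t)=1$.
If $x_t$ is known, then $b_t(x_t)=c_t(x_t)$ and $D_t(x_t)\le Z_t$, so \eqref{eq:sand} and the choice of $x_t$ give
\begin{align*}
 \pu(x^*)&\le M_t(x^*)+b_t(x^*)+Z_t+B\\
 &\le M_t(x_t)+b_t(x_t)+Z_t+B\ \le\ \pu(x_t)+c_t(x_t)+2Z_t+B .
\end{align*}

By \eqref{eq:means}, $\E[B]\le\epsilon\delta/2$ and $\sum_{t\ge1}\E[Z_t]\le\sum_{t\ge1}6\delta/(\pi^2t^2)=\delta$.
Thus $B/\epsilon+\frac12\sum_{t\ge1}Z_t$ has mean at most $\delta$.
By Markov's inequality it is at most $1$ with probability at least $1-\delta$.
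On that event $B\le\epsilon$ and $\sum_tZ_t\le2$, so summing \eqref{eq:round} and using Lemma~\ref{lem:sum} gives
\[
 R_T(\epsilon)\le4+(m+\log\beta_T)\Gamma_T\qquad\text{for all }T\ge1 .
\]

To obtain \eqref{eq:ucb}, note that $\eta\le\smin/4$ implies $\rho\ge1$ and $\Gamma_T\ge2/z_1^2\ge32$, while $\log\beta_T\ge1$.
The last bound is therefore at most $2(m+\log\beta_T)\Gamma_T\le2m(\rho\beta_T)^{1/m}\Gamma_T$.
By \eqref{eq:const}, this is the right side of \eqref{eq:ucb}.
\end{proof}

\subsection{Regret Bound of BPT-TS}
\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Again assume $\epsilon<1$.
The algorithm uses neither $m$ nor $\beta_t$, so in the analysis we may take any $m>0$ and the constant $\beta_t=4n/\epsilon$.
Then \eqref{eq:means} gives $\E[Z_t+B]\le\epsilon/2+\epsilon/2=\epsilon$.

Given $\mathcal F_t$, the design $x_t$ has the same law as $x^*$ and is independent of $f$, and the functions $M_t$ and $c_t$ are fixed.
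Also $M_t(x)\le\E_t[\pu(x)]$ for each $x$, because $h_t\ge h$.
Applying \eqref{eq:sand} at $x^*$, we get
\[
 \E_t[\pu(x^*)]\le\E_t[M_t(x_t)+c_t(x_t)+Z_t+B]\le\E_t[\pu(x_t)+c_t(x_t)+Z_t+B].
\]
Hence $\E[r_t(\epsilon)]\le\E[c_t(x_t)]$, and Lemma~\ref{lem:sum} yields
\[
 BR_T(\epsilon)\le\big(m+\log(4n/\epsilon)\big)\Gamma_T\le m(4n/\epsilon)^{1/m}\Gamma_T .
\]
Since $\eta\le\epsilon/64$, we have $4/\epsilon\le\rho$, and \eqref{eq:ts} follows from \eqref{eq:const}.
Letting $m\downarrow0$ in the middle expression gives the additional bound.
\end{proof}

\subsection{Convergence of BPT-LSE}
\begin{proof}[Proof of Theorem~\ref{thm:lse}]
\emph{Termination.}
Suppose the algorithm does not stop in rounds $1,\dots,T$.
In each of them some design lies outside $\mathcal H_t\cup\mathcal L_t$ and so has straddle at least $\epsilon/2$.
Hence $b_t(x_t)\ge\mathrm{STR}_t(x_t)\ge\epsilon/2$.
By \eqref{eq:tail}, some $t\le T$ has $z_t^2/2\ge T/\Gamma_T$.
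For this $t$, the standard bound $\Phi(-z)\le e^{-z^2/2}/(\sqrt{2\pi}\,z)$ and $z_t\ge\eta$ give
\[
 \epsilon/2\le\big(\beta_T\Phi(-z_t)\big)^{1/m}\le(\rho\beta_T)^{1/m}e^{-T/(m\Gamma_T)}\le m(\rho\beta_T)^{1/m}\Gamma_T/T .
\]
By \eqref{eq:const}, this contradicts \eqref{eq:lse}.

\emph{Accuracy.}
Every output is $\epsilon$-accurate if $\epsilon\ge1$, so assume $\epsilon<1$.
For each $t$ and $x$,
\[
 \PP_t\{D_t(x)>b_t(x)\}\le2/\beta_t .
\]
Indeed, the event is empty if $x$ is unknown.
If $x$ is known, then $b_t(x)\ge b_t(x)^m=\beta_t\gamma_t^2(x)$, and the bound follows from \eqref{eq:means} by Markov's inequality.

Let $\tau$ be the stopping round.
Since $\{\tau=t\}\in\mathcal F_t$,
\[
 \PP\{\tau<\infty,\ D_\tau(x)>b_\tau(x)\text{ for some }x\}
 \le\sum_{t\ge1}\PP\{\tau=t\}\frac{2n}{\beta_t}\le\frac{2n}{\beta_1}<\frac{2\delta}3 .
\]
Moreover $\PP\{B>\epsilon/2\}\le2n\eta/(\epsilon\smin)<\delta/3$.
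If the algorithm stops and neither event occurs, then \eqref{eq:sand} gives $\pu\ge M_\tau-b_\tau>\alpha-\epsilon/2$ on $\mathcal H_\tau$, and $\pu\le M_\tau+b_\tau+\epsilon/2<\alpha+\epsilon$ on $\mathcal L_\tau$.
The output is therefore $\epsilon$-accurate.
\end{proof}

\end{document}
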